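\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dis}{\operatorname{dis}}

\title{Arithmetic Progression Hypergraphs:\\ Counting and Finding Stable Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitzenmacher introduced ``double hashing'' versions of constraint problems, in which every constraint lies on a $k$-term arithmetic progression (AP) modulo a prime $n$. We ask what this restriction does to worst-case instances with order $n^2$ constraints. Call an assignment $\delta$-stable if changing any one variable lowers the number of satisfied constraints by at least $\delta n$. For fixed $k$, alphabet size and $\delta>0$, we show that the number of $\delta$-stable assignments is bounded independently of $n$, and that all of them can be listed in deterministic polynomial time. For $k\ge4$, both statements are false for progressions in a vector space over a fixed prime field of size greater than $k$. Our algorithm also gives a polynomial-time approximation scheme for Max-$k$-AP-SAT with $\Omega(n^2)$ distinct clauses, for every fixed $k$. The exponent $2$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.
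\end{abstract}

\section{Introduction}

\subsection{Worst-Case Arithmetic Progression Problems}

Double hashing replaces $k$ independent choices from a table of prime size $n$ by a progression $x,x+d,\ldots,x+(k-1)d$. In settings such as balanced allocations, the replacement has no asymptotic effect \cite{M14}. Mitzenmacher \cite{M17} carried the idea over to constraint satisfaction. He defined AP hypergraphs, whose edges are progressions modulo $n$, and problems such as $k$-AP-SAT, whose clauses lie on those edges. For $k=3$ he showed that second moment bounds for sparse random instances are unchanged. He closed by suggesting that the progression structure should matter for some algorithmic questions.

We study the opposite regime, where an adversary chooses the constraints and may use a constant fraction of all progressions. A variable can then lie in order $n$ constraints, so an assignment may be a local optimum with a margin of order $n$ at every variable. We call such an assignment \emph{stable}. Our question is the following.
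\begin{quote}
How many stable assignments can an AP instance have, and can they be found efficiently?
\end{quote}

Having order $n^2$ constraints does not help by itself when $k\ge3$. For example, split the variables into blocks of size about $n^{1/(k-1)}$, and ask for every $k$ variables in a block to be equal. This gives $\Theta(n^2)$ constraints and $2^{\Omega(\sqrt n)}$ stable assignments.

The pairwise independence of the terms of a progression is not enough either. Fix a prime $p>k$ and use progressions in $\F_p^N$, so that $n=p^N$. Over the alphabet $\F_p$, impose
\[
\sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}\sigma(x+id)=0\qquad\text{for all $x$ and all $d\neq0$.}
\]
Every polynomial $\sigma$ of degree at most $k-2$ satisfies these constraints, and changing one of its values violates $k(n-1)$ of them. So there are $\exp(\Omega(\log^{k-2}n))$ stable assignments. This is unbounded for $k=3$ and superpolynomial for $k\ge4$.

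We show that modulo a prime the number is bounded, whatever the constraints are, and that the stable assignments can be found in polynomial time.

\subsection{Model and Motivation}

Throughout, $k\ge3$ and $q\ge2$ are fixed and $n>k$ is prime. The letter $C$ denotes constants that depend only on $k$ and $q$ and may change from line to line. The constants in $O(\cdot)$ also depend only on $k$ and $q$, unless subscripts show otherwise.

\begin{definition}
An \emph{AP instance} consists of a payoff function $P_{x,d}:[q]^k\to[0,1]$ for each $x,d\in\Z_n$ with $d\ne0$. The value of an assignment $\sigma:\Z_n\to[q]$ is
\[
W(\sigma)=\sum_{x}\sum_{d\neq0}P_{x,d}\bigl(\sigma(x),\sigma(x+d),\ldots,\sigma(x+(k-1)d)\bigr).
\]
The assignment is \emph{$\delta$-stable} if every change to a single variable lowers $W$ by at least $\delta n$.
\end{definition}

Different progressions may have unrelated payoffs, including the zero payoff. The definition therefore covers $k$-AP-SAT, $k$-AP-NAE-SAT and the coloring of AP hypergraphs. We omit the $n$ trivial progressions with $d=0$, which \cite{M17} allows.

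Stable assignments are closely related to locally correctable codes, since each value can be recovered by sampling a few progressions through its variable. The closest counting result we know is due to Bhattacharyya and Gopi \cite{BG}. They bound the size of affine-invariant locally correctable codes on $\F_p^N$ using the inverse theorem for the Gowers norms. Our instances need not have any symmetry, and we do not use an inverse theorem.

A second motivation is approximation. Max-$k$-CSP has a polynomial-time approximation scheme (PTAS) on instances with $\Omega(n^k)$ constraints \cite{AKK,FK}, and a subexponential scheme on instances with $n^{k-1+\Omega(1)}$ constraints \cite{FLP}. AP instances are too sparse for these results. Alev, Jeronimo and Tulsiani \cite{AJT} handle sparse instances whose edges can be split repeatedly into parts joined by expanding walks. Progressions do not split in this way, because two terms determine the others. For $k=3$, the progressions with one term fixed form a matching, which puts the problem close to the operator norm problems that Brand\~ao and Harrow \cite{BH} solve with covering nets. We therefore regard $k\ge4$ as the main case of our approximation result.

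\subsection{Result Summary and Some Conjectures}

\begin{theorem}\label{thm:count}
For every $\delta>0$ there is a number $N(k,q,\delta)$ such that, for every prime $n>k$, every AP instance on $\Z_n$ has at most $N(k,q,\delta)$ assignments that are $\delta$-stable.
\end{theorem}

\begin{theorem}\label{thm:alg}
Given an AP instance and $0<\delta<1$, each of the following can be computed deterministically in time $2^{O(\delta^{-49})}n^{O(\delta^{-12})}$:
\begin{enumerate}
\item[(a)] the list of all $\delta$-stable assignments;
\item[(b)] an assignment whose value is within $\delta n^2$ of the maximum.
\end{enumerate}
\end{theorem}

Part (b) does not assume that a stable assignment exists. Section~\ref{sec:remarks} gives consequences for exact solving, planted formulas and Max-$k$-AP-SAT.

Both proofs map a lattice into $\Z_n$ at random and follow an assignment through boxes of geometrically increasing size. The algorithm guesses a bounded number of bits at each of $O(\log n)$ scales. The counting argument shows that most stable assignments are already distinguished from one another by the smallest box.

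Theorem~\ref{thm:alg} is elementary. Theorem~\ref{thm:count} uses an ergodic theorem of Austin \cite{Austin} together with compactness, so our $N(k,q,\delta)$ is not explicit. We conjecture that the following questions have positive answers.
\begin{enumerate}
\item Can one take $N(k,q,\delta)=2^{\mathrm{poly}(1/\delta)}$ for fixed $k$ and $q$?
\item Can the running time in Theorem~\ref{thm:alg} be reduced to $f(\delta)\,n^{O(1)}$ for some function $f$?
\end{enumerate}

\section{Sampling Argument for Finding Assignments}

\subsection{Problem Statement}

We first reduce both parts of Theorem~\ref{thm:alg} to a fixed point equation. We write $|\cdot|$ for the Euclidean norm, $\|f\|=(\E_x|f(x)|^2)^{1/2}$ for the root mean square, and $\clip$ for coordinatewise truncation to $[0,1]$.

Identify the symbols in $[q]$ with the standard basis of $\R^q$. Each $P_{x,d}$ extends to a $k$-linear form, and so $W$ extends to functions $\phi:\Z_n\to[0,1]^q$. Put $P_{x,0}=0$, and let $P^j_{x,d}$ be the $\R^q$-valued map obtained by leaving slot $j$ of $P_{x,d}$ open. Let $I=\{\pm1,\ldots,\pm(k-1)\}$, and define
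\[
Q_{x,d}\bigl((\xi_c)_{c\in I}\bigr)=\frac1k\sum_{j=0}^{k-1}P^j_{x-jd,d}\bigl((\xi_{i-j})_{0\le i<k,\ i\ne j}\bigr).
\]
This map has bounded coefficients and is affine in each $\xi_c\in\R^q$. For a family $g=(g_c)_{c\in I}$ of functions $\Z_n\to[0,1]^q$, set
\[
U[g](x)=\E_{d\in\Z_n}\,Q_{x,d}\bigl((g_c(x+cd))_{c\in I}\bigr).
\]
We write $U[\phi]$ when every $g_c$ equals $\phi$. With the other variables fixed, $W(\phi)$ is affine in $\phi(x)$, with gradient $kn\,U[\phi](x)$. Since each $x+cd$ is uniform, for every $x$ we have
\begin{equation}\label{eq:lip}
|U[\phi](x)-U[\phi'](x)|\le C\,\E|\phi-\phi'|.
\end{equation}

\begin{proposition}\label{prop:list}
Let $M\ge2$, and let $\psi:\R^q\to[0,1]^q$ be $M$-Lipschitz and efficiently computable. In time $2^{O(M^{49})}n^{O(M^{12})}$ one can compute a list of functions $\Z_n\to[0,1]^q$ such that every solution of
\begin{equation}\label{eq:fix}
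\phi(x)=\psi\bigl(U[\phi](x)\bigr)\qquad(x\in\Z_n)
\end{equation}
satisfies $\|\phi-\tilde\phi\|\le1/M$ for some $\tilde\phi$ on the list.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, given Proposition~\ref{prop:list}]
(a) Let $\phi$ be a $\delta$-stable assignment. The coordinate of $U[\phi](x)$ selected by $\phi(x)$ exceeds all the others by at least $\delta/k$. So $\phi$ solves \eqref{eq:fix} with the $(C/\delta)$-Lipschitz map
\begin{equation}\label{eq:psi}
\psi(u)_\alpha=\clip\Bigl(\frac k\delta\bigl(u_\alpha-\max_{\beta\ne\alpha}u_\beta\bigr)\Bigr).
\end{equation}
Take $M$ to be a large constant times $1/\delta$. By \eqref{eq:lip}, some $\tilde\phi$ on the list has $|U[\tilde\phi](x)-U[\phi](x)|<\delta/(2k)$ for all $x$. Choosing the largest coordinate of $U[\tilde\phi](x)$ at each $x$ then recovers $\phi$ exactly. We decode every list member in this way and keep the results that are $\delta$-stable.

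(b) We use the usual mean-field regularization. Let $H$ be entropy in nats, and let $\phi$ maximize
\[
W(\phi)+\frac{kn}M\sum_xH(\phi(x))
\]
over functions from $\Z_n$ to the probability simplex. Then $W(\phi)\ge\max_\sigma W(\sigma)-kn^2(\ln q)/M$. Optimality in each $\phi(x)$ gives \eqref{eq:fix} with $\psi(u)_\alpha=e^{Mu_\alpha}/\sum_\beta e^{Mu_\beta}$, which is $M$-Lipschitz.

Project each list member pointwise onto the simplex. This does not increase its distance from $\phi$, so one of them has value at least $W(\phi)-Cn^2/M$. Since $W$ is affine in each variable, we can round the variables one at a time without lowering the value. We return the best result, again taking $M$ to be a large constant times $1/\delta$.
\end{proof}

\subsection{Adapting the Exhaustive Sampling Argument}

Exhaustive sampling \cite{AKK} guesses a solution on a small sample and infers the rest in one step. Here a small sample reaches only a few new variables, so we have to enlarge it about $\log n$ times. The difficulty is to keep the error from growing.

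\paragraph{Local averages.}
For $\nu\ge2$, choose $a\in\Z_n$ and $b\in\Z_n^\nu$ uniformly, and define $\pi:\Z^\nu\to\Z_n$ by $\pi(t)=a+b\cdot t$. A \emph{progression average} is a function
\[
y(x)=\E_d\,F_{x,d}\bigl(f_1(x+o_1d),\ldots,f_j(x+o_jd)\bigr),
\]
where the offsets $o_i$ are nonzero integers with $|o_i|\le2k$ and the $F_{x,d}$ are polynomial maps. We require that $j$, the dimensions, the degrees, the coefficients and the values of the inputs $f_i$ be bounded by $C$. For a cube $J\subset\Z^\nu$, the corresponding \emph{local average} is
\[
y_J(t)=\E_{s\in J}\,F_{\pi(t),\,b\cdot s}\bigl(f_1(\pi(t+o_1s)),\ldots,f_j(\pi(t+o_js))\bigr).
\]
The next lemma is a second moment calculation, which we give in the appendix.

\begin{lemma}\label{lem:sample}
Let $J$ be a cube with $\ell\le n$ points on a side. For every progression average $y$, every $t\in\Z^\nu$ and every $f:\Z_n\to[-C,C]$,
\[
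\E_\pi\bigl|y_J(t)-y(\pi(t))\bigr|^2\le\frac C\ell,
\qquad
\E_\pi\bigl|\E_{s\in J}f(\pi(s))-\E f\bigr|^2\le\frac C\ell.
\]
\end{lemma}

For the rest of this section $\nu=2$. At scale $\ell<n$, put
\[
B(\rho)=\{t\in\Z^2:\|t\|_\infty\le2k\rho\ell\}.
\]
We say that $f$ is \emph{known within $\eta$ on $B(\rho)$} if we hold an array whose root mean square distance from $f\circ\pi$ on that box is at most $\eta$. We always truncate such arrays coordinatewise to an interval containing the values of $f$, which cannot increase the error.

For a \emph{slope} $\theta\in\R$, let $J(t)=\Z^2\cap(\theta t+[0,\ell)^2)$. The \emph{sampling error} of $y$ on $B(\rho)$ is the root mean square of $y_{J(t)}(t)-y(\pi(t))$ over $t\in B(\rho)$.

The following lemma squares the error, at the price of a guess whose length does not depend on the scale. The guess is made by subspace enumeration, a device familiar from \cite{ABS}.

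\begin{lemma}\label{lem:square}
Let $y$ be a progression average whose maps $F_{x,d}$ are given, and let $0<\zeta<1$. Suppose that the radii $1\le\rho,\rho_1,\ldots,\rho_j\le C$ and the slope $\theta$ satisfy
\begin{equation}\label{eq:reach}
|1+o_i\theta|\,\rho+1\le\rho_i\qquad\text{for all }i.
\end{equation}
Suppose also that the sampling error of $y$ on $B(\rho)$ is at most $\zeta^2$, and that each $f_i$ is known within $\eta\ge\zeta$ on $B(\rho_i)$. Then we can compute $2^{O(\zeta^{-2})}$ arrays, each in time polynomial in $n$ and $1/\zeta$, one of which gives $y$ within $C\eta^2$ on $B(\rho)$.
\end{lemma}

\begin{proof}
By \eqref{eq:reach}, $t+o_is\in B(\rho_i)$ whenever $t\in B(\rho)$ and $s\in J(t)$. Let $Y(t)$ be the local average computed from our arrays. Let $e$ be the vector of all differences between the true inputs and those arrays, so that $|e|\le C\ell\eta$. Taylor expansion about our arrays gives
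\[
y_{J(t)}(t)=Y(t)+(Ae)(t)+\mathrm{rem}(t),
\]
where $A$ is a matrix that we can compute. Each map $s\mapsto t+o_is$ is injective. Hence $|\mathrm{rem}(t)|\le C\ell^{-2}|e|^2\le C\eta^2$, and every entry of $A$ is at most $C\ell^{-2}$ in absolute value. As $A$ has at most $C\ell^2$ rows and columns, its Frobenius norm satisfies $\|A\|_F\le C$.

It remains to guess $Ae$. Fix $\Lambda=C\ell\eta$ with $\|A\|_F|e|\le\Lambda$, and let $m=\lceil\zeta^{-2}\rceil$. Expand $Ae$ in the left singular vectors of $A$, in decreasing order of singular value. By Cauchy--Schwarz, the absolute values of the coefficients sum to at most $\Lambda$. All singular values after the first $m$ are at most $\|A\|_F/\sqrt m$, so dropping their terms costs at most $\Lambda/\sqrt m$. Rounding the remaining coefficients toward zero, to multiples of $\Lambda/m$, costs at most $\Lambda/\sqrt m$ more.

The result is specified by a vector in $\Z^m$ of $\ell_1$-norm at most $m$, and there are at most $2^m\binom{2m}{m}\le8^m$ of these. Since $|B(\rho)|\ge\ell^2$, the correct guess gives $Ae$ with root mean square error at most $C\eta\zeta$. The total error is at most $C\eta\zeta+C\eta^2+\zeta^2\le C\eta^2$.
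\end{proof}

\paragraph{Auxiliary equations.}
Lemma~\ref{lem:square} lets us sharpen an estimate of $\phi$, but \eqref{eq:fix} does not let us enlarge the box. Its offsets have both signs, so \eqref{eq:reach} forces the output radius below the input radius. We get around this by following some additional functions.

Fix a solution $\phi$ of \eqref{eq:fix}, and put $u=U[\phi]$. For a large constant $K=K(k,q)$, set
\[
\lambda=K^{-2}M^{-6},\qquad\zeta=\lambda/K.
\]
None of the constants $C$ below depends on $K$. Choose functions $g_c:\Z_n\to[0,1]^q$, for $c\in I$, that minimize
\[
\|u-U[g]\|^2+\lambda\sum_{c\in I}\|g_c\|^2,
\]
and put $h=u-U[g]$. Comparison with the choice $g_c=\phi$ shows that
\begin{equation}\label{eq:h}
\|h\|^2\le C\lambda.
\end{equation}
Let $\partial_cQ$ be the Jacobian of $Q$ in the argument $\xi_c$. It does not depend on $\xi_c$. The gradient of our objective in $g_c(x)$ is $\frac2n(\lambda g_c(x)-z_c(x))$, where
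\[
z_c(x)=\E_d\Bigl[\partial_cQ_{x-cd,d}\bigl((g_{c'}(x+(c'-c)d))_{c'\ne c}\bigr)^{\mathsf T}\,h(x-cd)\Bigr].
\]
The first-order conditions for a minimum on a cube therefore give
\begin{equation}\label{eq:g}
g_c=\clip(z_c/\lambda).
\end{equation}
Note that $z_c$ is a progression average. Its inputs are $g_{c'}$ at offset $c'-c$, for $c'\ne c$, and $h$ at offset $-c$. We give $h$ the index $c'=0$.

Since the inputs are now different functions, we can give them different radii. For $c\in I\cup\{0\}$ let
\[
R_c=16k^2+4c^2,\qquad\theta_c=8c/R_c,
\]
and let $\kappa=1/(20k^2)$. A parabola lies above its tangent lines. Specifically, for $c'\ne c$,
\[
\bigl(1+(c'-c)\theta_c\bigr)R_c=R_{c'}-4(c'-c)^2\in[0,R_{c'}-4].
\]
Since $\kappa R_{c'}\le1$, it follows that
\begin{equation}\label{eq:grow}
\bigl|1+(c'-c)\theta_c\bigr|\,(1+\kappa)R_c+1\le R_{c'}-2.
\end{equation}
So \eqref{eq:g} allows all the boxes $B(R_c)$, $c\in I$, to grow at once.

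\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $\ell_0=\lceil C\zeta^{-4}\rceil$ for a large enough $C$, and let $\ell_{i+1}=\lfloor(1+\kappa)\ell_i\rfloor$. If $n\le\ell_0$, we list a fine enough grid of all functions. Otherwise we run one stage for each of the $O(\log n)$ scales $\ell=\ell_i<n$.

A stage begins with each $g_c$ known within $\zeta$ on $B(R_c)$. It uses the following local averages: $U[g]$ on $B(R_0)$ with slope $0$; $u$ on $B(R_0-1)$ and on $B(R_0-2)$ with slope $0$; and each $z_c$ on $B((1+\kappa)R_c)$ with slope $\theta_c$.

We need a map $\pi$ with $b\ne0$ such that, at every scale, all these sampling errors are at most $\zeta^2$ and the mean of $|h\circ\pi|^2$ on $B(R_0)$ is within $\zeta^2$ of $\|h\|^2$. By Lemma~\ref{lem:sample} and Markov's inequality, a random $\pi$ fails with probability at most
\[
\frac1n+\sum_i\frac{C}{\zeta^4\ell_i}<1.
\]
We try all $n^3$ maps, and analyze one that does not fail. We also branch over all the guesses in Lemma~\ref{lem:square}, and analyze the branch on which they are all correct. A stage has five steps.
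\begin{enumerate}
\item Lemma~\ref{lem:square} gives $U[g]$ within $C\zeta^2$ on $B(R_0)$.
\item We have $\phi=\psi(U[g]+h)$. By \eqref{eq:h} and the choice of $\pi$, applying $\psi$ to the array from step 1 gives $\phi$ within $CM\sqrt\lambda$ on $B(R_0)$.
\item Lemma~\ref{lem:square} gives $u$ within $CM^2\lambda$ on $B(R_0-1)$. Applying $\psi$ gives $\phi$ within $CM^3\lambda$ there.
\item Lemma~\ref{lem:square} now gives $u$ within $CM^6\lambda^2\le C\zeta$ on $B(R_0-2)$. Subtracting the array from step 1 gives $h$ within $C\zeta$ there.
\item By \eqref{eq:grow}, Lemma~\ref{lem:square} gives each $z_c$ within $C\zeta^2$ on $B((1+\kappa)R_c)$. By \eqref{eq:g}, we obtain $g_c$ within $C\zeta^2/\lambda=C\zeta/K$ there.
\end{enumerate}
The last box contains the box $B(R_c)$ of the next scale and has comparable size. So if $K$ is large enough, the next stage also begins with error at most $\zeta$.

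In the final stage $n/2\le\ell<n$. Hence $B(R_0-1)$ contains $\{0,\ldots,n-1\}^2$ and has at most $Cn^2$ points. Since $b\ne0$, each $x\in\Z_n$ has exactly $n$ preimages in this square. Average the array from step 3 over those preimages to obtain $\tilde\phi(x)$. By Jensen's inequality, $\|\tilde\phi-\phi\|\le CM^3\lambda\le1/M$.

To begin the first stage, we try all $(C/\zeta)^{C\ell_0^2}=2^{O(M^{49})}$ arrays on a fine enough grid. The later guesses multiply the number of branches by $2^{O(\zeta^{-2}\log n)}=n^{O(M^{12})}$. The set of branches does not depend on $\phi$, so their outputs form the required list. All numerical work can be done to precision polynomial in $\zeta/n$, which the error terms above absorb.
\end{proof}

\subsection{Remarks on the Result}\label{sec:remarks}

Following Karpinski and Schudy \cite{KS}, call a constraint \emph{fragile} if changing one variable in a satisfying tuple always violates it. Examples are $1$-in-$k$ clauses and parity constraints.

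\begin{corollary}
Fix positive constants $\delta,p,\epsilon,\gamma<1$.
\begin{enumerate}
\item[(i)] Suppose each progression carries at most one constraint, all constraints are fragile, and every variable lies in at least $\delta n$ of them. Then there are $O_\delta(1)$ satisfying assignments, and they can be listed in polynomial time.
\item[(ii)] Fix a Boolean assignment $\sigma$. Include each $k$-AP clause that $\sigma$ satisfies independently with probability $p$, and then let an adversary add any further such clauses. In polynomial time one can compute a list of $O_p(1)$ assignments that contains $\sigma$ with probability $1-o(1)$.
\item[(iii)] Max-$k$-AP-SAT with $m$ distinct clauses can be approximated within a factor $1-\epsilon$ in polynomial time if $m=\Omega(n^2)$, and in time $2^{n^{o(1)}}$ if $m=n^{2-o(1)}$. The class of instances with $m\ge n^{2-\gamma}$ has no PTAS unless $\mathrm{P}=\mathrm{NP}$.
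\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), let a progression pay $1$ if all its constraints hold and $0$ otherwise. In (i), every satisfying assignment is $\delta$-stable. In (ii), each of the $n-1$ progressions starting at $x$ supports one clause whose only true literal is on $x$. By Chernoff's bound, with probability $1-o(1)$ at least $pn/2$ of these clauses are present for every $x$. In that case $\sigma$ is $(p/2)$-stable. Both claims now follow from Theorems~\ref{thm:count} and~\ref{thm:alg}(a).

For (iii), let a progression pay $2^{-k}$ for each satisfied clause. At least $m/2$ clauses can be satisfied, so it suffices to use Theorem~\ref{thm:alg}(b) with parameter $\epsilon m/(2^{k+1}n^2)$.

For hardness, take a nonempty Max-Cut instance on $N$ vertices and a prime $n>k$, polynomial in $N$, with $n^\gamma\ge4N^2$. Replace each vertex by $B=\lfloor n/N\rfloor$ elements of $\Z_n$, and each edge by a complete bipartite graph. This multiplies the maximum cut by exactly $B^2$. For each new edge $\{x,x'\}$, put on the progression starting $x,x'$ the $2^{k-1}$ clauses that together forbid equal values at $x$ and $x'$. All of them hold if the edge is cut, and all but one hold otherwise. There are at least $B^2\ge n^{2-\gamma}$ clauses. Since a maximum cut contains at least half the edges, a PTAS here would approximate Max-Cut arbitrarily well, which is NP-hard \cite{Hastad}.
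\end{proof}

\section{Continuation Argument for Counting Stable Assignments}

\subsection{Adapting the Sampling Argument}

We now prove Theorem~\ref{thm:count}, and may assume $\delta<1$. If two stable assignments nearly agree around a point where their local averages are accurate, then they agree at that point. So agreement spreads from a box to a larger one, unless the rate of disagreement jumps at the boundary. We rule out such jumps by comparing the disagreement with a multiple correlation function.

\paragraph{Correlation functions.}
Put $r=|I|=2k-2$, and from now on let $\nu=2r+1$. For $G=\Z_n$ or $G=\Z^\nu$, let $\cC(G)$ consist of the functions
\[
x\longmapsto\int\prod_{i=1}^rF_i(T_i^x\omega)\,d\mu(\omega),
\]
where $T_1,\ldots,T_r$ are commuting measure-preserving actions of $G$ on a probability space, and the $F_i$ take values in $[-1,1]$.

This class contains $1$ and is closed under negation and translation. Taking product spaces and disjoint unions shows that it is closed under products and convex combinations. It is also preserved by composition with group homomorphisms. It contains every \emph{dual function}
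\[
y(x)=\E_d\prod_{c\in I}f_c(x+cd),\qquad f_c:\Z_n\to[-1,1],
\]
as one sees by taking $T_c^xd=d+x/c$ and $F_c(d)=f_c(cd)$.

Austin's theorem \cite{Austin}, which extends a theorem of Tao \cite{Tao08}, states the following. For commuting probability-preserving $\Z^\nu$-actions $T_i$ and bounded functions $F_i$, the averages of $\prod_iF_i\circ T_i^t$ over $t$ in a F{\o}lner sequence converge in $L^2$, and the limit does not depend on the sequence. We need only sequences of cubes whose sides tend to infinity. The consequence below is in the spirit of Tao's cancellation theorem for the multilinear Hilbert transform \cite{Tao16}.

\begin{lemma}\label{lem:jump}
For every $\epsilon>0$ there is an integer $L^*$ with the following property. For each $\Gamma\in\cC(\Z^\nu)$ there is an integer $1\le L\le L^*$ such that the mean of $\Gamma$ on $[-kL,kL)^\nu$ is within $\epsilon$ of its mean on each of the $2^\nu$ orthants of this cube.
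\end{lemma}

\begin{proof}
The joint law of the variables $F_i(T_1^{t_1}\cdots T_r^{t_r}\omega)$ is a shift-invariant probability measure on the compact space $([-1,1]^r)^{\Z^{\nu r}}$. Conversely, every such measure defines a member of $\cC(\Z^\nu)$, whose values depend continuously on the measure. So $\cC(\Z^\nu)$ is compact under pointwise convergence.

If the lemma failed, take a counterexample for each $L^*$ and pass to a pointwise limit. For every $L$, the limit has an orthant on which its mean differs from the mean on the whole cube by at least $\epsilon$. This contradicts Austin's theorem.
\end{proof}

The payoffs depend arbitrarily on $x$ and $d$, so $U[\phi]$ need not be a correlation function. We deal with this by two standard decompositions, proved in the appendix by the arguments of \cite{FK} and \cite{Gowers,TTV}. Recall the Gowers norm, given by
\[
\|e\|_{U^r}^{2^r}=\E_{x\in\Z_n,\,z\in\Z_n^r}\prod_{\omega\in\{0,1\}^r}e(x+\omega\cdot z).
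\]

\begin{lemma}\label{lem:reg}
Let $0<\eta,\gamma<1$.
\begin{enumerate}
\item[(a)] For every AP instance there are functions $v_1,\ldots,v_m:\Z_n\to[-1,1]$ and a polynomial map $\Pi$ with the following property. For each $\delta$-stable $\phi$ there are dual functions $y_1,\ldots,y_m$ such that
\[
p_\phi=\Pi(v_1,\ldots,v_m,y_1,\ldots,y_m)
\]
takes values in $[0,1]^q$ and satisfies $\E|\phi-p_\phi|\le\eta$. The number $m$ and the degree and coefficients of $\Pi$ are $O_{\delta,\eta}(1)$.
\item[(b)] Every $v:\Z_n\to[-1,1]$ can be written as $v^\sharp+e$, where $v^\sharp\in O_\gamma(1)\cdot\cC(\Z_n)$, $|e|\le3$ and $\|e\|_{U^r}\le\gamma$.
\end{enumerate}
\end{lemma}

\paragraph{Choosing the parameters.}
Let $\eta$ be $\delta$ times a sufficiently small constant depending on $k$ and $q$. Apply Lemma~\ref{lem:reg}(a), and fix a choice of dual functions for each stable $\phi$. For two stable assignments $\phi$ and $\phi'$, expand
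\begin{equation}\label{eq:expand}
1-\langle p_\phi,p_{\phi'}\rangle=\sum\beta\,v\,y^{(1)}\cdots y^{(j)}.
\end{equation}
In each term, $\beta$ is a scalar and every $y^{(i)}$ is one of the dual functions of $\phi$ or $\phi'$. The factor $v$ belongs to the set $\mathcal V$ of monomials in $v_1,\ldots,v_m$ of degree at most $2\deg\Pi$. This set does not depend on the assignments. There is a number $A=O_\delta(1)$ that bounds $|\mathcal V|$, every $j$, and $\sum|\beta|$.

Apply Lemma~\ref{lem:reg}(b) to each $v\in\mathcal V$ with $\gamma=\eta/A$. Let $\Gamma_{\phi,\phi'}$ be the right side of \eqref{eq:expand} with every $v$ replaced by $v^\sharp$. Then $\Gamma_{\phi,\phi'}\in A'\cdot\cC(\Z_n)$ for some $A'=O_\delta(1)$.

Take $L^*$ from Lemma~\ref{lem:jump} with $\epsilon=\eta/A'$. Next choose $\tau>0$ sufficiently small, and finally an integer $w_0$ sufficiently large. All these parameters depend only on $k$, $q$ and $\delta$. Put $\ell_0=kL^*w_0$. We may assume $n>\ell_0$, as otherwise there are at most $q^{\ell_0}$ assignments.

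A \emph{scale} is now a pair $w=2^iw_0$, $\ell=kL^*w$, with $i\ge0$ and $\ell<n$. Its \emph{cells} are the $(6kL^*)^\nu$ cubes of side $w$ that tile $[-3\ell,3\ell)^\nu$. All cubes are taken as subsets of $\Z^\nu$.

Call $\pi$ \emph{good} for $\phi$ if $b\ne0$ and the following hold for every cell $X$ of every scale.
\begin{enumerate}
\item[(G1)] If $y$ is $U[\phi]$ or one of the dual functions of $\phi$, and $J=[0,Lw)^\nu$ for an integer $1\le L\le L^*$, then
\[
\E_{t\in X}|y_J(t)-y(\pi(t))|^2\le\tau.
\]
\item[(G2)] The mean of $|\phi-p_\phi|\circ\pi$ on $X$ is at most $2\eta$.
\item[(G3)] For each $e=v-v^\sharp$ with $v\in\mathcal V$,
\[
\E_{t\in X}\,\E_{h^0,h^1}\prod_{\omega\in\{0,1\}^I}e\Bigl(\pi\Bigl(t+\sum_{c\in I}c\,h_c^{\omega_c}\Bigr)\Bigr)\le\gamma^{2^r}+\tau,
\]
where the vectors $h_c^0,h_c^1$ are independent and uniform in $[0,\sqrt w)^\nu$.
\end{enumerate}
These conditions refer to only one assignment. Nevertheless, they will control every pair of assignments for which $\pi$ is good.

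\begin{lemma}\label{lem:good}
For each $\delta$-stable $\phi$, a random $\pi$ is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
At a given scale, Lemma~\ref{lem:sample} and Markov's inequality show that (G1) or (G2) fails with probability $O_\delta(1/w)$. The implied constants in this proof do not depend on $w_0$.

For (G3), take two independent samples of $(t,h^0,h^1)$. Each has a base point $t+\sum_cc\,h_c^0$ and $r$ directions $c(h_c^1-h_c^0)$. Expose the $2r$ directions one at a time, and then the difference of the base points. A uniform point of a cube of side $S\le n$ lies in a given proper affine subspace of $\Z_n^\nu$ with probability at most $1/S$. Hence these $2r+1=\nu$ vectors are linearly independent modulo $n$, except with probability at most $C/\sqrt w$.

When they are independent, a random $\pi$ sends the two samples to independent uniform $r$-dimensional parallelepipeds in $\Z_n$. The left side of (G3) therefore has mean square deviation at most $C/\sqrt w$ from $\|e\|_{U^r}^{2^r}$. Summing over cells and scales, the total failure probability is at most $1/n+O_\delta(w_0^{-1/2})\le1/2$.
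\end{proof}

Fix stable assignments $\phi$ and $\phi'$ and a map $\pi$ that is good for both. For a finite set $X\subset\Z^\nu$, let $\dis(X)$ be the fraction of $t\in X$ with $\phi(\pi(t))\ne\phi'(\pi(t))$.

\begin{lemma}\label{lem:dis}
On every cell $X$, the mean of $\Gamma_{\phi,\phi'}\circ\pi$ is within $C\eta$ of $\dis(X)$.
\end{lemma}

\begin{proof}
The indicator of disagreement is $1-\langle\phi,\phi'\rangle$. By (G2), replacing it by \eqref{eq:expand} changes its mean on $X$ by at most $C\eta$. Since $\sum|\beta|\le A$ and $\gamma=\eta/A$, it suffices to prove for each term that
\begin{equation}\label{eq:term}
\Bigl|\E_{t\in X}\,e(\pi(t))\prod_{i=1}^jy^{(i)}(\pi(t))\Bigr|\le2\gamma,\qquad\text{where }e=v-v^\sharp.
\end{equation}

Write $y^{(i)}(x)=\E_d\prod_cf_{i,c}(x+cd)$. By (G1) with $L=1$, the mean in \eqref{eq:term} is within $3j\sqrt\tau$ of
\[
\E_{t\in X}\ \E_{s_1,\ldots,s_j\in[0,w)^\nu}\ e(\pi(t))\prod_{c\in I}\prod_{i=1}^jf_{i,c}\bigl(\pi(t+cs_i)\bigr).
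\]
Choose independent uniform vectors $h_c\in[0,\sqrt w)^\nu$ for $c\in I$. Replace $t$ by $t+\sum_cc\,h_c$ and every $s_i$ by $s_i-\sum_ch_c$. These shifts change the mean by at most $C(j+1)/\sqrt w$. The argument $t+cs_i$ becomes
\[
t+cs_i+\sum_{c'\in I}(c'-c)h_{c'},
\]
which does not depend on $h_c$.

For fixed $t,s_1,\ldots,s_j$, apply Cauchy--Schwarz once in each variable $h_c$. This removes all the factors $f_{i,c}$, and bounds the $2^r$-th power of the mean over $h$ by the inner expectation in (G3). By H\"older's inequality and (G3), the left side of \eqref{eq:term} is at most
\[
(\gamma^{2^r}+\tau)^{1/2^r}+3j\sqrt\tau+C(j+1)/\sqrt w.
\]
This is at most $2\gamma$ when $\tau$ is small and $w_0$ is large.
\end{proof}

\begin{lemma}\label{lem:unique}
If $\phi\circ\pi$ and $\phi'\circ\pi$ agree on $[-\ell_0,\ell_0)^\nu$, then $\phi=\phi'$.
\end{lemma}

\begin{proof}
Fix a scale $(w,\ell)$ and a multiple $R$ of $w$ with $\ell\le R<2\ell$. Suppose that every cell in $[-R,R)^\nu$ has $\dis\le\eta$. We show that the same holds for every cell $X$ in $[-R-w,R+w)^\nu$.

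Choose $t_0\in w\Z^\nu\cap[-R,R]^\nu$ with $X\subset t_0+[-w,w)^\nu$. By the closure properties of $\cC$, the function
\[
t\longmapsto\E_{s\in[0,w)^\nu}\,\Gamma_{\phi,\phi'}\bigl(\pi(t_0+wt+s)\bigr)
\]
belongs to $A'\cdot\cC(\Z^\nu)$. So Lemma~\ref{lem:jump} gives $L\le L^*$ such that the mean of $\Gamma_{\phi,\phi'}\circ\pi$ on
\[
Z=t_0+[-kLw,kLw)^\nu
\]
is within $\eta$ of its mean on each orthant of $Z$. All these cubes are unions of cells. Since $kLw\le\ell\le R$, one orthant lies inside $[-R,R)^\nu$ and so has $\dis\le\eta$. Applying Lemma~\ref{lem:dis} to this orthant and to $Z$ gives $\dis(Z)\le C\eta$.

We now use stability to remove the factor $C$. Let $J=[0,Lw)^\nu$. For $t\in X$ and $c\in I$, the points $t+cs$ with $s\in J$ are distinct, lie in $Z$, and make up a $(2k)^{-\nu}$ fraction of it. Hence the local averages of $U[\phi]$ and $U[\phi']$ over $J$ differ by at most $C\eta$ at every $t\in X$. By (G1), both local averages are within $\eta$ of their true values, except on a fraction $2\tau/\eta^2\le\eta$ of $X$. At all the other points,
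\[
|U[\phi](\pi(t))-U[\phi'](\pi(t))|\le C\eta<\frac{\delta}{2k}.
\]
Each assignment selects the largest coordinate of its vector, with a margin of at least $\delta/k$. So the assignments agree at these points, and $\dis(X)\le\eta$.

Starting from $R=\ell_0$, we repeat this step until $R=2\ell$, and then pass to the next scale. The hypothesis carries over, because each new cell in $[-2\ell,2\ell)^\nu$ is a union of old cells.

At the last scale $\ell<n\le2\ell$, and we obtain $\dis([0,n)^\nu)\le4^\nu\eta$. Since $b\ne0$, the map $\pi$ sends this cube evenly onto $\Z_n$, so $\E|\phi-\phi'|\le C\eta$. By \eqref{eq:lip}, $U[\phi]$ and $U[\phi']$ differ by less than $\delta/(2k)$ everywhere. Hence $\phi=\phi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:good}, some $\pi$ is good for at least half of the $\delta$-stable assignments. By Lemma~\ref{lem:unique}, those assignments have distinct restrictions to $\pi([-\ell_0,\ell_0)^\nu)$. So there are at most $2q^{(2\ell_0)^\nu}$ stable assignments in all.
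\end{proof}

\subsection{Remarks on the Result}

A margin of order $n$ is necessary. For $\delta\le1/2$ and $n\ge2/\delta$, split $\Z_n$ into $\lfloor1/(2\delta)\rfloor$ nearly equal blocks. Let a progression pay $1$ when its first two terms lie in the same block and have the same value. Every assignment that is constant on each block is $\delta$-stable. Thus $N(k,q,\delta)\ge q^{\lfloor1/(2\delta)\rfloor}$, and no margin $o(n)$ gives a bounded count.

The example over $\F_p^N$ in the introduction shows where the group matters. Both proofs use the fact that a lattice of bounded dimension maps onto $\Z_n$. In $\F_p^N$, the image of such a lattice has bounded size.

A related rigidity is known in Fourier analysis. Green and Konyagin \cite{GK} showed that a subset of $\Z_n$ with density bounded away from $0$ and $1$ cannot have bounded Fourier algebra norm, although a hyperplane in $\F_p^N$ does. Theorem~\ref{thm:count} can be viewed as a phenomenon of the same kind, for progressions of any fixed length and without translation invariance.

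\section{Conclusion}

Restricting constraints to progressions modulo a prime has a strong effect on dense worst-case instances. For fixed parameters, only boundedly many assignments are stable, all of them can be found in polynomial time, and the optimum can be approximated within $\delta n^2$. This gives one answer to the suggestion in \cite{M17} that the progression structure should have algorithmic consequences.

Our results do not address sparse random instances near their satisfiability thresholds, and our constants are far from practical. Lemma~\ref{lem:unique} shows that one bounded box identifies a stable assignment among those for which $\pi$ is good, yet our algorithm still guesses at every scale. Carrying out the continuation without those guesses would answer our second question for stable assignments.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For fixed $t$, the point $\pi(t)$ is uniform and independent of $b$. Also $\pi(t+os)=\pi(t)+o\,(b\cdot s)$. So there is a bounded function $Y$ with $\E_dY(x,d)=0$ for all $x$ and
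\[
y_J(t)-y(\pi(t))=\E_{s\in J}\,Y(\pi(t),b\cdot s).
\]
Expand the square as a mean over $s,s'\in J$. If $s$ and $s'$ are linearly independent modulo $n$, then $b\cdot s$ and $b\cdot s'$ are independent and uniform, and the pair contributes zero. Since $\nu\ge2$ and $\ell\le n$, the pair is dependent with probability at most $2/\ell$. This proves the first bound.

The second bound follows in the same way, because $\pi(s)$ and $\pi(s')$ are independent and uniform for distinct $s,s'\in J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) Each coordinate of $U[\phi](x)$ is a sum of at most $C$ terms
\begin{equation}\label{eq:mono}
\E_d\,T(x,d)\prod_{c\in I}f_c(x+cd).
\end{equation}
Here $T$ takes values in $[0,1]$ and depends only on the instance, and each $f_c$ is a coordinate of $\phi$ or the constant $1$.

Call $v(x)\prod_cg_c(x+cd)$ a \emph{test} if all its factors take values in $[-1,1]$. Fix $\epsilon>0$. Starting from $T$, subtract $\epsilon$ times a test whenever the current remainder has normalized inner product greater than $\epsilon$ with that test. Each step lowers the mean square by at least $\epsilon^2$, so there are at most $\epsilon^{-2}$ steps. This process does not involve $\phi$.

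The final remainder contributes to \eqref{eq:mono} a function of mean absolute value at most $\epsilon$, as one sees by taking $v$ to be its sign and $g_c=f_c$. Each subtracted test contributes $\epsilon\,v(x)y(x)$, where $y$ is the dual function of the products $g_cf_c$. So $U[\phi]$ is within $C\epsilon$ in mean of a function $\tilde u$ that is a fixed polynomial in these functions $v$ and $y$, and $|\tilde u|\le C/\epsilon$.

With $\psi$ as in \eqref{eq:psi}, it follows that $\E|\phi-\psi(\tilde u)|\le C\epsilon/\delta$. Choose $\epsilon$ to make this at most $\eta/2$. Finally, approximate $\psi$ uniformly within $\eta/2$ on $[-C/\epsilon,C/\epsilon]^q$ by a Bernstein polynomial. This polynomial takes values in $[0,1]^q$ on that cube, and composing it with $\tilde u$ gives $p_\phi$.

(b) For a function $e$ with $|e|\le2$, put
\[
\Delta e(x)=\E_{z\in\Z_n^r}\prod_{\omega\in\{0,1\}^r\setminus\{0\}}e(x+\omega\cdot z),
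\]
so that $\E[e\,\Delta e]=\|e\|_{U^r}^{2^r}$. We have $\Delta e\in C_0\cdot\cC(\Z_n)$ with $C_0=2^{2^r}$. To see this, let $T_i^x$ add $x$ to $z_i$, and let $F_i(z)$ be the product of $e(\omega\cdot z)/2$ over those $\omega$ whose first nonzero coordinate is $i$.

Set $\alpha=(\gamma/2)^{2^r}$ and $\mu=\alpha/C_0^2$, and start with $f_0=0$. While $\|v-f_j\|_{U^r}>\gamma/2$, let $f_{j+1}$ be the truncation of $f_j+\mu\Delta(v-f_j)$ to $[-1,1]$. Truncation does not increase the distance from $v$, so
\[
\|v-f_{j+1}\|^2\le\|v-f_j\|^2-2\mu\alpha+\mu^2C_0^2=\|v-f_j\|^2-\mu\alpha.
\]
The process therefore stops at some $j=O_\gamma(1)$.

The final $f_j$ is obtained from the functions $\Delta(v-f_i)$, $i<j$, by a continuous map that depends only on $j$ and $\mu$. Approximate that map uniformly within $\gamma/2$ on $[-C_0,C_0]^j$ by a polynomial, and let $v^\sharp$ be the resulting function. By the closure properties of $\cC$, we have $v^\sharp\in O_\gamma(1)\cdot\cC(\Z_n)$. Also $|v-v^\sharp|\le3$, and the triangle inequality gives $\|v-v^\sharp\|_{U^r}\le\gamma$.
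\end{proof}

\end{document}
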